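\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{corollary}[condition]{Corollary}
\newcommand{\vs}{\vec\sigma}
\newcommand{\tk}{\tilde k}
\newcommand{\eE}{\varepsilon_E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{Optimal level decay for real and nonresonant RBM representations of the paramagnetic Ising chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted Boltzmann machines (RBMs) whose weights obey a size-independent long-range-fast-decay (LRFD) envelope have been conjectured to represent many ground states exactly. We determine how fast the weights can decay for the transverse-field Ising chain, at every field in its paramagnetic phase. Our lower bounds concern nonresonant RBMs, whose hidden-node factors stay away from zero; these include all RBMs with real parameters. On long chains, the energy error per site is at least an inverse power of the total weight per site, whatever the number and range of the hidden nodes. A nonresonant RBM obeying an LRFD envelope at all levels is therefore never exact on a long chain. Its energy error per site stays above a positive constant if its orbitals decay as any power, and its fidelity is exponentially small if they are summable. Exact nonresonant representation is possible precisely when the level-decay factor is not $p$-summable for any finite $p$. If the error must fall polynomially with the number of levels, the fastest possible decay at level $\tk$ is $1/\ln\tk$, and we construct a real RBM that attains it.
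\end{abstract}

\maketitle

\section{Introduction}

Neural-network quantum states are now a standard variational tool, and the restricted Boltzmann machine (RBM) is the simplest of them~\cite{CT}. Its usual first test is the one-dimensional transverse-field Ising model (TFIM), where the variational energy improves as hidden nodes are added~\cite{CT,BA}. One would like to know what kind of network this process approaches.

Pan and Clark~\cite{PC} proposed an answer. They grouped the hidden nodes into levels and allowed infinitely many levels. In their long-range-fast-decay (LRFD) RBMs, the weights are bounded by a square-summable level-decay factor $\lambda(\tk)$ times a spatial orbital $\mu(r)$, both independent of the system size $L$. They bounded the truncation errors of such states and fitted power laws $\lambda\sim\tk^{-\alpha_P}$ to RBMs trained on small critical chains. They then conjectured that a wide range of ground states are exactly LRFD RBMs, or variants of them.

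Testing this conjecture requires a lower bound that tolerates infinitely many fully connected nodes. Earlier results address other situations. The tensor-network criteria of Ref.~\cite{Chen} concern a given architecture. Gao and Duan~\cite{GD} exclude efficient RBMs for a two-dimensional state under a complexity assumption. Martens \textit{et al.}~\cite{Martens} use communication complexity to bound the size of real RBMs with bounded weights for the inner-product function, and Ref.~\cite{RC} extends this to higher-order machines. Reference~\cite{Paul} relates RBMs of bounded connectivity to the Walsh expansion of the log-amplitude. The closest work is by Borin and Abanin~\cite{BA}, who counted terms to argue that an RBM needs exponentially many parameters to reproduce high orders of TFIM perturbation theory. That count is heuristic, since all the terms depend on a single coupling. To our knowledge, no lower bound on the energy error per site, uniform in $L$, has been proved for long-range RBMs in this model.

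Here we prove such a bound throughout the paramagnetic phase and find the optimal level decay. The work is organized as follows.
\begin{enumerate}
\item In Sec.~\ref{sec:setting}, we define nonresonant RBMs, which include all real RBMs. We also show that the log-amplitude of the ground state contains matrices of exponentially large approximate rank.
\item In Sec.~\ref{sec:lower}, we bound the energy error and the fidelity in terms of the total weight per site. This excludes exact nonresonant representations that obey an LRFD envelope at all levels.
\item In Sec.~\ref{sec:decay}, we characterize the level decays that allow an exact nonresonant representation. We show that $1/\ln\tk$ is optimal among those that give polynomial convergence.
\item In Sec.~\ref{sec:manifolds}, we compare the results with the state manifolds of Ref.~\cite{PC}.
\end{enumerate}

We do not treat the critical point, where the Ising fits of Ref.~\cite{PC} were made. We also do not exclude complex RBMs with resonant nodes.

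\section{The RBM ansatz and the Ising ground state}\label{sec:setting}

Consider a ring of $L\ge3$ spins with
\begin{equation}
\hat H=-\sum_{j=1}^L\hat\sigma^z_j\hat\sigma^z_{j+1}-B\sum_{j=1}^L\hat\sigma^x_j,\qquad B>1,\quad g=1/B .
\end{equation}
The normalized ground state $\Omega_L$ has energy $E_0$ and positive amplitudes in the $\hat\sigma^z$ basis. The field $B$ is fixed throughout. The letters $c,C$ denote positive constants independent of $L$, which may change from line to line.

An RBM with complex parameters has amplitudes
\begin{equation}
\psi(\vs)\propto e^{\sum_ja_j\sigma_j}\prod_{k=1}^{N_h}\cosh\theta_k(\vs),\qquad \theta_k(\vs)=b_k+\sum_jW_{j,k}\sigma_j .
\end{equation}
We always normalize $\psi$. An RBM with $N_h=\infty$ means a limit of its normalized truncations. The energy error per site is
\begin{equation}
\eE=L^{-1}\langle\psi|\hat H-E_0|\psi\rangle .
\end{equation}
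Some operator $\hat\sigma^x_j$ or $\hat\sigma^z_j\hat\sigma^z_{j+1}$ then has an expectation-value error of at least $\eE/(1+B)$. Lower bounds on $\eE$ thus carry over to the Pauli-operator error of Ref.~\cite{PC}.

\subsection{Envelopes and nonresonant RBMs}

Divide the hidden layer into levels $\tk=1,2,\ldots$ of $L$ nodes, one centered at each site. We use two conditions on a family of RBMs.

\begin{condition}[\textit{envelope}]\label{c:env}
There are positive nonincreasing functions $\lambda$ and $\mu$, independent of $L$, such that every node $k$ with level $\tk$ and center $j_{\rm c}$ obeys
\begin{equation}
|W_{j,k}|\le\lambda(\tk)\,\mu(|j-j_{\rm c}|_{\rm circ}),
\end{equation}
where $|\cdot|_{\rm circ}$ is the distance on the ring.
\end{condition}

The envelope is LRFD if $\sum_{\tk}\lambda(\tk)^2<\infty$. Pan and Clark also bound the hidden biases, which we do not need. They allow finitely many levels to be exempt from the envelope, and we return to this after Corollary~\ref{cor:lrfd}.

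Let $\mathcal Z=i\pi(\mathbb Z+\frac12)$ be the zero set of $\cosh$, and put
\begin{equation}
\delta_k=\min\Big\{1,\ \min_{\vs}\operatorname{dist}\big(\theta_k(\vs),\mathcal Z\big)\Big\}.
\end{equation}

\begin{condition}[\textit{nonresonance}]\label{c:res}
There is a constant $\delta>0$ such that $\delta_k\ge\delta$ for all $k$ and $L$.
\end{condition}

Every real RBM has $\delta_k=1$. So do the model RBMs of Ref.~\cite{PC} whose parameters are real multiples of $1+i$. The cluster-state RBM discussed there has $\delta_k=\pi/4$.

For any RBM with all $\delta_k>0$, define two measures of the total weight per site:
\begin{equation}
\cP_p=\frac1L\sum_{j,k}\Big(\frac{|W_{j,k}|}{\delta_k}\Big)^p\quad(2\le p<\infty),\qquad
\cM=\frac1L\sum_k\Big(\sum_j\frac{|W_{j,k}|}{\delta_k}\Big)^2 .
\end{equation}
Note that $\cP_2\le\cM$. Under both conditions, with $Q(L)=\big(\sum_{0\le r\le L/2}\mu(r)\big)^2$,
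\begin{equation}\label{eq:mass}
\cP_p\le\frac{2}{\delta^{p}}\sum_{\tk}\lambda(\tk)^p\sum_{0\le r\le L/2}\mu(r)^p,\qquad
\cM\le\frac{4Q(L)}{\delta^2}\sum_{\tk}\lambda(\tk)^2 .
\end{equation}

\subsection{Multi-spin structure of the ground state}

A domain wall at $x$ means $\sigma_x\ne\sigma_{x+1}$. For a finite set $X\subset\mathbb Z$ of even size, let $\vs^X$ have its walls at $X$ and equal $+1$ far from $X$.

\begin{lemma}[\textit{ground-state amplitudes}]\label{l:gs}
(a) There are real functions $h_r$, even under a global spin flip, with $|h_r|\le Ce^{-cr}$ and
\begin{equation}\label{eq:local}
\ln\Omega_L(\vs)=\text{const}+\sum_{r=2}^L\sum_{j=1}^Lh_r(\sigma_{j+1},\ldots,\sigma_{j+r}).
\end{equation}
For $r<L$, the function $h_r$ does not depend on $L$.

(b) As $L\to\infty$, the ratio $[\Omega_L(\vs^X)/\Omega_L(\vs^\emptyset)]^2$ tends to $(1-g)^{|X|}\det A_X$. Here $A_X$ is the restriction to $X$ of the antisymmetric matrix with $A(x,y)=1+t(y-x)$ for $x<y$, where
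\begin{equation}\label{eq:t}
t(r)=\frac{2}{\pi(1-g)}\int_0^g\frac{z^{r-1/2}\sqrt{(g-z)(1-gz)}}{1-z^2}\,dz .
\end{equation}
\end{lemma}

Expansions like Eq.~(\ref{eq:local}) are classical at large field~\cite{KT}. Appendix~\ref{a:gs} derives the lemma for every $B>1$ from the free-fermion solution. Equation~(\ref{eq:t}) shows that $g^{-r}t(r)$ is positive and decreasing. Watson's lemma gives
\begin{equation}\label{eq:asym}
t(r)\sim C_t\,g^r r^{-3/2}\qquad(r\to\infty),\quad C_t>0 .
\end{equation}

We probe $F(X)=\frac12\ln\det A_X$ on a row of droplets of reversed spins. Fix positive integers $\ell$ and $d>4\ell$. For $i=1,\ldots,n$, cell $i$ has walls at
\begin{equation}\label{eq:cells}
id+\alpha_i\ell\quad\text{and}\quad id+\beta_i\ell,\qquad \alpha_i\in\{0,1,2\},\quad\beta_i\in\{3,4\}.
\end{equation}
Each end cell $i=0,n+1$ is either empty ($\iota_i=0$) or has walls at $id$ and $id+3\ell$ ($\iota_i=1$). Call the resulting set $X(\iota,\alpha,\beta)$. Each spin depends on at most one of the variables $\iota_i,\alpha_i,\beta_i$.

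\begin{lemma}[\textit{rank of the droplet matrix}]\label{l:rank}
There are $\ell$, $d$, $\Gamma_0>0$, and real functions $\omega_3,\omega_4$ on $\{0,1,2\}$, each summing to zero, with the following property. For all large $n$, the $2^n\times2^n$ matrix
\begin{equation}\label{eq:Y}
Y(\xi,\beta)=\sum_{\iota,\alpha}(-1)^{\iota_0+\iota_{n+1}}\prod_{i=1}^n\omega_{\xi_i}(\alpha_i)\;F\big(X(\iota,\alpha,\beta)\big),\qquad\xi,\beta\in\{3,4\}^n,
\end{equation}
differs from every matrix of rank at most $(3/2)^n$ by at least $e^{-\Gamma_0n}$ in some entry.
\end{lemma}

The proof is in Appendix~\ref{a:rank}. The differences in Eq.~(\ref{eq:Y}) keep only the part of $F$ that involves every cell. For large $d$, this part is dominated by a single chain of couplings passing through all the droplets. The factor $r^{-3/2}$ in Eq.~(\ref{eq:asym}) makes the transmission through one droplet a matrix of rank two in the positions of its walls. The chain behaves like the tensor product of $n$ such matrices.

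\section{Lower bounds on approximation errors}\label{sec:lower}

An RBM of moderate weight cannot reproduce $Y$. Its weak nodes are nearly polynomials of low degree, which the differences annihilate. Its strong nodes are few, and each has small approximate rank.

\begin{lemma}[\textit{local mismatch}]\label{l:local}
There are constants $K\in\mathbb N$, $\Gamma>0$ and $n_0$, depending only on $B$, such that the following holds for $n\ge n_0$ and $L\ge Kn$. Take a finite RBM with all $\delta_k>0$ and an arc $I$ of $Kn$ sites, and put $x_k=\delta_k^{-1}\sum_{j\in I}|W_{j,k}|$. Call $I$ \textit{light} if the nodes can be split into sets $\mathcal H$ and $\mathcal T$ with
\begin{equation}\label{eq:light}
\sum_{k\in\mathcal H}(1+x_k)^2\le(4/3)^n,\qquad\sum_{k\in\mathcal T}(8x_k)^n\le e^{-\Gamma n}.
\end{equation}
If $I$ is light, then for every fixed configuration outside $I$, the maximum and minimum of $\ln|\psi/\Omega_L|$ over the spins in $I$ differ by at least $e^{-\Gamma n}$.
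\end{lemma}

Because the mismatch occurs for every outside configuration, the errors from different arcs accumulate. This gives our main lower bound.

\begin{theorem}[\textit{energy error and fidelity}]\label{t:main}
Fix $B>1$ and $2\le p<\infty$. There are $\gamma>0$ depending only on $B$, and $c,C>0$ depending only on $B$ and $p$, such that every finite or infinite RBM with all $\delta_k>0$ obeys
\begin{align}
\eE&\ge c\,(1+\cP_p)^{-\gamma}&&\text{if }L\ge C\ln(2+\cP_p),\label{eq:energy}\\
|\langle\Omega_L|\psi\rangle|&\le\exp\!\big[-cL(1+\cM)^{-\gamma}\big]&&\text{if }L\ge C\ln(2+\cM).\label{eq:fid}
\end{align}
\end{theorem}

Both results are proved in Appendix~\ref{a:lower}. They assume no translational symmetry and no bound on the number or range of the nodes. Inserting Eq.~(\ref{eq:mass}) gives the following.

\begin{corollary}[\textit{LRFD RBMs}]\label{cor:lrfd}
Suppose a family of RBMs obeys Conditions~\ref{c:env} and~\ref{c:res} with $\sum_{\tk}\lambda(\tk)^2<\infty$. Then there is $c>0$ such that, for all large $L$:

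(a) $\eE\ge cL^{-\gamma}$, so the representation is not exact;

(b) $\eE\ge c$ if $\sum_r\mu(r)^p<\infty$ for some finite $p$;

(c) $|\langle\Omega_L|\psi\rangle|\le\exp[-cL/Q(L)^\gamma]$.
\end{corollary}

Part (b) covers every orbital $\mu(r)\sim r^{-\alpha_Q}$ with $\alpha_Q>0$. Equation~(\ref{eq:energy}) also shows that an exact representation needs $\cP_2\ge e^{cL}$ for large $L$. Exactness therefore still fails if finitely many nonresonant levels are exempt from the envelope but have polynomially bounded weights. It also fails for the $L$-dependent envelopes suggested in Ref.~\cite{PC}, provided that $\sum_{\tk}\lambda(\tk,L)^2$, $\mu(0,L)$ and $1/\delta$ grow at most polynomially.

\section{Optimal level decay}\label{sec:decay}

\subsection{An exact representation}

The ground state does have a hierarchy of levels that converges polynomially, but its weights decay very slowly.

\begin{theorem}[\textit{logarithmic level decay}]\label{t:upper}
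For $B>1$ there are $C,\nu>0$ such that every $\Omega_L$ is exactly a finite, translationally symmetric RBM with real weights and zero biases, with the following properties. Each node at level $\tk$ couples to at most $C\ln(\tk+1)$ consecutive spins, and
\begin{equation}
|W_{j,k}|\le C/\ln(\tk+1).
\end{equation}
For every $m\ge1$, some truncation $\psi$ to at most $m$ levels has $\eE\le Cm^{-\nu}$ and $\|\psi-\Omega_L\|\le CLm^{-\nu}$.
\end{theorem}

The construction, in Appendix~\ref{a:upper}, follows the familiar practice of giving each multi-spin interaction its own hidden nodes~\cite{Younes,MR}. The additional point is that an interaction of range $r$ needs weights of only $\mathcal O(1/r)$. The truncations have $\cP_p,\cM=\mathcal O(m)$. Hence the inverse power in Eq.~(\ref{eq:energy}) is optimal up to the value of its exponent.

\subsection{Sharpness}

\begin{theorem}[\textit{admissible level decays}]\label{t:sharp}
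Fix $B>1$, positive nonincreasing functions $\lambda,\mu$, and $0<\delta\le1$.

(a) RBMs obeying Conditions~\ref{c:env} and~\ref{c:res} can represent $\Omega_L$ exactly for all large $L$ if and only if
\begin{equation}\label{eq:crit}
\sum_{\tk}\lambda(\tk)^p=\infty\qquad\text{for every finite }p\ge2 .
\end{equation}

(b) Suppose there are $C',\nu'>0$ such that, for all $L$ and $m$, some RBM with at most $m$ levels obeys both conditions and has $\eE\le C'm^{-\nu'}$. Then $\lambda(\tk)\ge c/\ln(\tk+1)$ for some $c>0$.
\end{theorem}

The proof is in Appendix~\ref{a:upper}. Part (a) excludes every power law $\tk^{-\alpha_P}$ with $\alpha_P>0$, including those too slow to be LRFD. Theorem~\ref{t:upper} attains the rate in part (b), with constant $\mu$.

\subsection{Scaling of complexity}

Consider nonresonant RBMs with $\sum_j|W_{j,k}|\le\Lambda$ for every node, where the constant $\Lambda$ is large enough to admit Theorem~\ref{t:upper}. Let $N_h^{\rm opt}$ be the least number of nodes that achieves $\|\psi-\Omega_L\|^2\le\varepsilon$. For large $L$ and $e^{-L}\le\varepsilon\le1$,
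\begin{equation}\label{eq:complexity}
L\,(L/\varepsilon)^{c}\le N_h^{\rm opt}\le L\,(L/\varepsilon)^{C}.
\end{equation}
The upper bound is Theorem~\ref{t:upper}. For the lower bound, the overlap is at least $1-\varepsilon/2\ge e^{-\varepsilon}$. Equation~(\ref{eq:fid}) then forces $(1+\cM)^\gamma\ge cL/\varepsilon$ or $2+\cM>e^{L/C}$, while $\cM\le(\Lambda/\delta)^2N_h/L$. In this class, the hidden-unit density must therefore grow as a power of $L$ even at fixed error.

\section{State manifolds}\label{sec:manifolds}

Table~\ref{tab} applies Corollary~\ref{cor:lrfd} to the seven LRFD manifolds $S_2^{(j)}$ of Ref.~\cite{PC}. The paramagnetic ground states lie outside the nonresonant part of each, when no level is exempt. By Theorem~\ref{t:upper}, they do belong to the manifold $S_3$ of polynomial complexity.

\begin{table}[h]
\caption{\label{tab}Bounds for $B>1$ and large $L$ under Conditions~\ref{c:env} and~\ref{c:res}.}
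\begin{ruledtabular}
\begin{tabular}{cccc}
Manifold&$\mu(r)$&Lower bound on $\eE$&Upper bound on overlap\\
\colrule
$S_2^{(1)},S_2^{(2)},S_2^{(7)}$&summable&$c$&$e^{-cL}$\\
$S_2^{(3)},S_2^{(4)}$&$1/r$&$c$&$e^{-cL/(\ln L)^{2\gamma}}$\\
$S_2^{(5)},S_2^{(6)}$&$\to\mu_\infty>0$&$cL^{-\gamma}$&$e^{-cL^{1-2\gamma}}$
\end{tabular}
\end{ruledtabular}
\end{table}

We have not optimized the constants. The energy floor may lie far below the accuracy of simulations, so it does not conflict with good fits on small rings. The last row excludes exactness but not good approximation.

Our method needs nonresonance. As $\epsilon\to0$, a node with $\theta=i\pi/2+\epsilon\,l(\vs)$ becomes proportional to an arbitrary affine function $l$. Its weights are tiny, yet it is neither weak nor local. Whether such nodes can restore an exact LRFD representation remains open.

\section{Summary}

For every field $B>1$, the energy error per site of a nonresonant RBM on a long Ising ring is at least an inverse power of its weight per site. The ground state therefore has no nonresonant representation with an LRFD envelope on all levels, although it is gapped and has polynomial RBM complexity. A variant of the LRFD conjecture does hold for this state, with level decay $1/\ln\tk$. Among nonresonant RBMs, no faster decay is compatible with polynomial convergence.

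\appendix

\section{Proof of the ground-state formulas}\label{a:gs}

On the annulus $g<|z|<1/g$, define $E(z)=\sqrt{1-gz}\sqrt{1-g/z}$ and $G(z)=(g-z)/E(z)$. We use the following standard consequence of the Jordan--Wigner solution and Wick's theorem~\cite{LSM,Pfeuty}. For every set $V$ of bonds,
\[
\Big\langle\prod_{j\in V}\hat\sigma^z_j\hat\sigma^z_{j+1}\Big\rangle_{\Omega_L}=\det(G_L)_V,\qquad (G_L)_{jk}=\frac1L\sum_{z^L=-1}z^{j-k}G(z).
\]
Put $s_j=\sigma_j\sigma_{j+1}$ and $S=\operatorname{diag}(s_j)$, so that $\det S=1$. Expanding the projector onto these bond values gives a determinant of the kind used in Ref.~\cite{Stephan}:
\begin{equation}\label{eq:det}
\Omega_L(\vs)^2=2^{-L-1}\det(1+SG_L).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:gs}(a)]
We have $G(1/z)=1/G(z)$ and $G(z)^2=z(z-g)/(1-gz)$. Hence
\begin{equation}\label{eq:contract}
|G(z)|\le|z|^{1/2}\qquad(g<|z|<1).
\end{equation}
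Fix $g<\rho_-<\rho_0<\rho_+<1$.

\textit{Infinite chain.} Let $\mathsf G=G(\mathsf U)$, where $(\mathsf Uf)_x=f_{x+1}$ on $\ell^2(\mathbb Z)$. Conjugation by $\operatorname{diag}(\rho^x)$ turns $\mathsf G$ into $G(\rho\mathsf U)$. By Eq.~(\ref{eq:contract}), any product $\Pi$ of $m$ factors $\mathsf G$ and of diagonal sign matrices obeys $|\Pi_{xy}|\le\rho^{m/2+x-y}$ for $\rho=\rho_\pm$. So the series
\[
h(s)=\sum_{m\ge1}\frac{(-1)^{m+1}}m\big[(\operatorname{diag}(s)\,\mathsf G)^m\big]_{00}
\]
converges for every $s\in\{\pm1\}^{\mathbb Z}$. Suppose $s$ and $s'$ agree on $[-R,R]$. Replace the $m$ diagonal factors one at a time, and use $\rho_+$ on one side of the replaced factor and $\rho_-$ on the other. This gives
\begin{equation}\label{eq:holder}
|h(s)-h(s')|\le2\sum_{m\ge1}\rho_+^{m/2}\sum_{|x|>R}(\rho_-/\rho_+)^{|x|}\le Ce^{-cR}.
\end{equation}

\textit{Finite ring.} Let $U$ be the periodic shift and put $D(w)=\det[1+SG(\zeta U)]$, where $w=\zeta^L$. Different choices of $\zeta$ are related by diagonal conjugations. Thus $D$ is holomorphic for $g^L<|w|<g^{-L}$, and $D(-1)=\det(1+SG_L)$.

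For $\rho_-\le|\zeta|\le\rho_+$, the series for $\ln D=\operatorname{tr}\ln[1+SG(\zeta U)]$ converges by Eq.~(\ref{eq:contract}) and is $\mathcal O(L)$. Its constant Laurent coefficient in $w$ collects the closed paths that do not wind around the ring. This coefficient equals
\[
a_0=\sum_{j=1}^Lh(s_{j+\cdot}),
\]
with $s$ extended periodically. Cauchy's estimates for the other coefficients give $D(w)=e^{a_0}[1+\mathcal O(e^{-cL})]$ on $|w|=\rho_0^L$.

Transposition and $G(1/z)=1/G(z)$ give $D(1/w)=D(w)/\det G(\zeta U)$. On the same circle,
\[
\det G(\zeta U)=\frac{g^L-w}{\sqrt{1-g^Lw}\sqrt{1-g^L/w}}=-w\,[1+\mathcal O(e^{-cL})].
\]
Therefore $e^{-a_0}D(w)-1+w$ is $\mathcal O(e^{-cL})$ on $|w|=\rho_0^L$ and $\mathcal O(e^{-cL}|w|)$ on $|w|=\rho_0^{-L}$. Estimate its Laurent coefficients of index at most zero on the inner circle, and the others on the outer circle. Their absolute values sum to $\mathcal O(e^{-cL})$. Thus $D(-1)=2e^{a_0}[1+\mathcal O(e^{-cL})]$, and
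\[
\ln\Omega_L=\text{const}+a_0/2+\mathcal O(e^{-cL}).
\]

Let $h^{[R]}$ be $h$ with $s_x$ set to $+1$ for $|x|>R$, and let $h^{[-1]}$ be its value on the all-plus sequence. For $2R+2<L$, put $h_{2R+2}=(h^{[R]}-h^{[R-1]})/2$. Put $h_r=0$ for odd $r<L$. What remains of $\ln\Omega_L$ is translation invariant and even, and we call it $Lh_L$. Equation~(\ref{eq:holder}) gives the stated bounds. Small $L$ is covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gs}(b)]
By Eq.~(\ref{eq:det}), the squared ratio is the principal minor on $X$ of $(1-G_L)(1+G_L)^{-1}$. This antisymmetric matrix has symbol
\[
\frac{1-G}{1+G}=\frac{2g-z-z^{-1}-2E(z)}{z-z^{-1}}=(1-g)\frac{1+z}{1-z}+R_1(z),
\]
where $R_1$ is holomorphic on the annulus. Consider an entry with $j-k=r$, where $0<r<L$. For $z^L=-1$ we have $(1-z)^{-1}=\frac12\sum_{m=0}^{L-1}z^m$, so the first term contributes $-(1-g)$.

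The contribution of $R_1$ tends to $\oint_{|z|=\rho_0}z^{r-1}R_1\,dz/(2\pi i)$. The rational terms are holomorphic inside this contour. Collapsing the remaining integrand $2z^rE(z)/(1-z^2)$ onto the cut $[0,g]$ gives $-(1-g)t(r)$. The limiting matrix is therefore $(1-g)A$.
\end{proof}

\section{Proof of the rank bound}\label{a:rank}

We prove Lemma~\ref{l:rank} by eliminating the droplets from left to right. We then apply a standard invariant-cone argument to the resulting transfer operators.

\textit{Step 1: one cell.} Define
\begin{equation}\label{eq:tau}
\tau(x)=\frac{g^{-x}-g^x}{1+t(x)}-\frac{g^{-x}-2+g^x}{[1+t(x)]^2}=2+g^{-x}t(x)+\mathcal O(g^x).
\end{equation}
Consider the matrix $\tau((\beta-\alpha)\ell)-\tau(\beta\ell)$, with rows $\alpha=1,2$ and columns $\beta=3,4$. By Eq.~(\ref{eq:asym}), after division by $C_t\ell^{-3/2}$ it tends, as $\ell\to\infty$, to
\[
\begin{pmatrix}2^{-3/2}-3^{-3/2}&3^{-3/2}-4^{-3/2}\\1-3^{-3/2}&2^{-3/2}-4^{-3/2}\end{pmatrix}.
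\]
The determinant of this limit is $-0.0176\ldots\ne0$. We can therefore fix $\ell$ and real $\omega_3,\omega_4$ with
\begin{equation}\label{eq:omega}
\sum_{\alpha=0}^2\omega_\xi(\alpha)=0,\qquad\sum_{\alpha=0}^2\omega_\xi(\alpha)\,\tau((\beta-\alpha)\ell)=\mathbf 1_{\xi=\beta}.
\end{equation}
In the rest of this appendix, $o(1)$ refers to $d\to\infty$. Implied constants are independent of $d$ and $n$.

\textit{Step 2: eliminating a droplet.} Put $\rho=g^{d/3}$, so that $t(d)\asymp\rho^3d^{-3/2}$. Consider pairs $\Sigma=(f,\chi)$ of complex functions $f(y)$ and $\chi(y,y')=-\chi(y',y)$ of integers $y,y'\ge0$. They form a Banach space with norm
\[
\|\Sigma\|=\max\Big\{\rho^{-1}\sup_yg^{-y}|f(y)|,\ \rho^{-2}\sup_{y,y'}g^{-y-y'}|\chi(y,y')|\Big\}.
\]
Attach to $\Sigma$ the kernel $A_\Sigma(y,y')=A(y,y')+f(y)-f(y')+\chi(y,y')$.

Let $u=\alpha\ell$ and $v=\beta\ell$. Eliminating these two indices from a determinant of $A_\Sigma$ gives a factor $q^2$, where
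\[
q=q_0+f(u)-f(v)+\chi(u,v),\qquad q_0=1+t(v-u).
\]
The Schur complement is
\[
A_\Sigma(y,y')+\big[A_\Sigma(u,y')A_\Sigma(v,y)-A_\Sigma(u,y)A_\Sigma(v,y')\big]/q .
\]
Write $A_\Sigma(u,y+d)=\mathsf a_u+\mathsf b_u(y)$, with
\[
\mathsf a_u=1+f(u),\qquad\mathsf b_u(y)=t_u(y)-f(y+d)+\chi(u,y+d),\qquad t_u(y)=t(y+d-u).
\]
After the origin is moved to the next cell, the Schur complement is $A_{\Sigma^+}$. Here $\Sigma^+=\Phi_{\alpha\beta}(\Sigma)$ is given by
\begin{align*}
f^+(y)&=f(y+d)+[\mathsf a_u\mathsf b_v(y)-\mathsf a_v\mathsf b_u(y)]/q,\\
\chi^+(y,y')&=\chi(y+d,y'+d)+[\mathsf b_v(y)\mathsf b_u(y')-\mathsf b_u(y)\mathsf b_v(y')]/q .
\end{align*}
On the open unit ball, $q=q_0+\mathcal O(\rho)$ and $\mathsf b_u(y)=\mathcal O(g^{y+d})$. For large $d$, the map $\Phi_{\alpha\beta}$ is therefore holomorphic there, with $\|\Phi_{\alpha\beta}(\Sigma)\|=\mathcal O(\rho^2)$. The component $\chi^+$ contributes only $\mathcal O(\rho^4)$ to this norm. Starting from $\Sigma=0$, we obtain $F(X)$ as the sum of $\ln q$ over the droplets.

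\textit{Step 3: linearization.} Expanding $f^+$ gives, uniformly on the unit ball,
\[
f^+(y)=f(y+d)+\frac{t_v-t_u}{q_0}+\frac{f(u)t_v-f(v)t_u}{q_0}-\frac{(t_v-t_u)[f(u)-f(v)]}{q_0^2}+\mathcal O(g^{y+d}\rho^2).
\]
The error term has norm $\mathcal O(\rho^4)=o(t(d))$. By Eq.~(\ref{eq:asym}), $t_u(y)=g^{-u}t(y+d)[1+o(1)]$ uniformly in $y\ge0$. Define the unit vector $\mathbf e=(\rho\,t(\cdot+d)/t(d),\,0)$ and the linear functionals
\[
\Lambda_{\xi\beta}(\Sigma)=\frac1\rho\sum_\alpha\omega_\xi(\alpha)\Big[\frac{g^{-v}f(u)-g^{-u}f(v)}{q_0}-\frac{(g^{-v}-g^{-u})[f(u)-f(v)]}{q_0^2}\Big].
\]
Their norms are $\mathcal O(1)$. For $f(y)=g^y$, the bracket equals $\tau(v-u)$. Hence $\Lambda_{\xi\beta}(\mathbf e)=\mathbf 1_{\xi=\beta}+o(1)$ by Eq.~(\ref{eq:omega}). The term $f(y+d)$ cancels in the sum over $\alpha$, so
\begin{equation}\label{eq:lin}
\sum_\alpha\omega_\xi(\alpha)\Phi_{\alpha\beta}(\Sigma)=\text{const}+t(d)\big[\Lambda_{\xi\beta}(\Sigma)\,\mathbf e+o(1)\big].
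\end{equation}

\textit{Step 4: transfer operators.} For a bounded holomorphic function $\varphi$ on the unit ball, put $\|\varphi\|=\sup|\varphi-\varphi(0)|$ and $\partial\varphi=\varphi'(0)\mathbf e$. Cauchy's estimates give $\|\varphi'(0)\|\le\|\varphi\|$ and
\begin{equation}\label{eq:taylor}
|\varphi(\Sigma)-\varphi(0)-\varphi'(0)\Sigma|\le2\|\varphi\|\,\|\Sigma\|^2\qquad(\|\Sigma\|\le\tfrac12).
\end{equation}
Let $\mathcal B_{\xi\beta}\varphi=t(d)^{-1}\sum_\alpha\omega_\xi(\alpha)\,\varphi\circ\Phi_{\alpha\beta}$. Combining Eqs.~(\ref{eq:lin}) and (\ref{eq:taylor}) with $\|\Phi_{\alpha\beta}\|^2=o(t(d))$ gives
\begin{equation}\label{eq:rankone}
\|\mathcal B_{\xi\beta}\varphi-(\partial\varphi)\Lambda_{\xi\beta}\|=o(1)\,\|\varphi\| .
\end{equation}

Let $\varphi_*=\ln q$ for the droplet $(u,v)=(0,3\ell)$. Then $\|\varphi_*\|=\mathcal O(\rho)$ and $\partial\varphi_*\ge\rho(1-g^{3\ell})/q_0$. Choose $C_0\ge1$, independent of $d$, that bounds $\|\varphi_*\|/\partial\varphi_*$ and all $\|\Lambda_{\xi\beta}\|$. Set
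\[
N(\varphi)=\max\{|\partial\varphi|,\ \|\varphi\|/(200C_0)\},
\]
so that $N(\varphi_*)=\partial\varphi_*$. For large $d$, Eq.~(\ref{eq:rankone}) implies
\[
|\partial\mathcal B_{\xi\beta}\varphi-\mathbf 1_{\xi=\beta}\,\partial\varphi|\le0.01\,N(\varphi),\qquad\|\mathcal B_{\xi\beta}\varphi\|\le2C_0N(\varphi).
\]
Two consequences follow:
\begin{align}
&N(\mathcal B_{\xi\beta}\varphi)\le(\mathbf 1_{\xi=\beta}+0.01)\,N(\varphi),\label{eq:up}\\
&N(\varphi)=|\partial\varphi|\ \Longrightarrow\ N(\mathcal B_{\xi\xi}\varphi)=|\partial\mathcal B_{\xi\xi}\varphi|\ge0.99\,N(\varphi).\label{eq:down}
\end{align}

\textit{Step 5: the end cells.} Cell $1$ receives $\Sigma=0$ if cell $0$ is empty. Otherwise it receives
\[
\Sigma_0=\Phi_{03}(0)=\kappa\,[\mathbf e+o(1)],\qquad\kappa=\frac{t(d)(g^{-3\ell}-1)}{\rho\,[1+t(3\ell)]}\asymp\rho^2d^{-3/2}.
\]
By Eq.~(\ref{eq:taylor}), $|\varphi(\Sigma_0)-\varphi(0)-\kappa\,\partial\varphi|\le\kappa N(\varphi)/2$ for large $d$. We now fix $d$ large enough for all these estimates.

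The difference over $\iota_{n+1}$ in Eq.~(\ref{eq:Y}) keeps only the term $\ln q$ of the last droplet. Therefore
\[
Y(\xi,\beta)=t(d)^n[\varphi(\Sigma_0)-\varphi(0)],\qquad\varphi=\mathcal B_{\xi_1\beta_1}\cdots\mathcal B_{\xi_n\beta_n}\varphi_* .
\]
With $y_0=t(d)^n\kappa\,\partial\varphi_*/2$, Eqs.~(\ref{eq:up}) and (\ref{eq:down}) give
\[
|Y(\xi,\xi)|\ge0.99^ny_0,\qquad|Y(\xi,\beta)|\le3y_0\prod_i(\mathbf 1_{\xi_i=\beta_i}+0.01).
\]
Summing over rows and columns bounds the operator norm of $Y$ by $3y_0\,1.02^n$. If $Z$ has rank at most $(3/2)^n$, the Eckart--Young theorem gives, for large $n$,
\[
\|Y-Z\|_F^2\ge y_0^2\big[(2\cdot0.99^2)^n-9\,(1.5\cdot1.02^2)^n\big]\ge y_0^2 .
\]
Some entry of $Y-Z$ thus has modulus at least $2^{-n}y_0\ge e^{-\Gamma_0n}$, for a suitable $\Gamma_0$. \qed

\section{Proof of the lower bounds on approximation errors}\label{a:lower}

We use the bound $|\tanh z|\le C/\min\{1,\operatorname{dist}(z,\mathcal Z)\}$. Let $\theta_*$ be any value taken by $\theta_k$. On the disk of radius $\delta_k/2$ about $\theta_*$, the function $\ln\cosh$ has a holomorphic branch that varies by at most $C$. Its Taylor polynomial of degree less than $D$ therefore has error at most
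\begin{equation}\label{eq:node}
C\,(2|\theta-\theta_*|/\delta_k)^D\qquad\text{for }|\theta-\theta_*|\le\delta_k/4 .
\end{equation}
We use these local expansions to obtain low rank, as in the fast multipole method~\cite{GR}.

\begin{proof}[Proof of Lemma~\ref{l:local}]
Let $\bar\omega\ge1$ bound $\sum_\alpha|\omega_\xi(\alpha)|$ for both $\xi$, and put $\Gamma=\Gamma_0+\ln\bar\omega+1$. Place the droplets in the middle of $I$, set the other spins of $I$ to $+1$, and fix the spins outside $I$. Regard a function of these configurations as a matrix with rows $(\iota,\alpha)$ and columns $\beta$. The operation in Eq.~(\ref{eq:Y}) acts on rows, so it does not increase rank. It multiplies the largest entry by at most $4\bar\omega^n$. It also annihilates every polynomial of degree less than $n$ in the spins, because each monomial misses some $\alpha_i$.

\textit{Ground state.} Take $K\ge10d$. In Eq.~(\ref{eq:local}), the terms with $r\le Kn/3$ that meet the droplets lie inside $I$ and do not depend on $L$. The other terms that meet the droplets total at most $C\sum_{r>Kn/3}re^{-cr}$. Compare with the limit in Lemma~\ref{l:gs}(b). For large enough $K$, the function $\ln\Omega_L$ is within $e^{-\Gamma n}$ of $\text{const}+\frac12|X|\ln(1-g)+F(X)$. The first two terms are annihilated, as are the visible biases of the RBM.

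\textit{Nodes in $\mathcal T$.} These have $x_k\le1/8$, and $\theta_k$ varies by at most $2x_k\delta_k$. By Eq.~(\ref{eq:node}), $\ln|\cosh\theta_k|$ is within $C(4x_k)^n$ of a polynomial of degree less than $n$. These errors total at most $e^{-\Gamma n}$ for large $n$.

\textit{Nodes in $\mathcal H$.} Write $\theta_k=\theta'(\iota,\alpha)+\theta''(\beta)$. The values of $\theta'$ form a set of diameter at most $2x_k\delta_k$. Split the rows into at most $C(1+x_k)^2$ classes, on each of which $\theta'$ varies by at most $\delta_k/4$. Choose one row in each class, with value $\theta'_*$. In every column, expand about $\theta'_*+\theta''(\beta)$, which is a value taken by $\theta_k$. On that class, the real part of the Taylor polynomial has rank at most $2D$ and error at most $C2^{-D}$. Some $D=\mathcal O(n)$ makes the total error at most $e^{-\Gamma n}$. The total rank is at most $Cn(4/3)^n\le(3/2)^n$ for large $n$.

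Suppose $\ln|\psi/\Omega_L|$ varied by less than $e^{-\Gamma n}$. Then $Y$ would be within $16\bar\omega^ne^{-\Gamma n}<e^{-\Gamma_0n}$, entrywise, of a matrix of rank at most $(3/2)^n$. This contradicts Lemma~\ref{l:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Truncation does not increase $\cP_p$ or $\cM$, so it suffices to treat finite RBMs.

\textit{Many arcs are light.} Let $n=\lceil4\ln(2+\cP_p)\rceil+n_1$ and $r=Kn$, where $n_1$ is a large constant depending on $B$ and $p$. The hypothesis on $L$ ensures $L\ge r$. Choose $\lfloor L/r\rfloor$ disjoint arcs of length $r$. By Markov's and H\"older's inequalities, at least $L/(4r)$ of them have
\[
\sum_kx_k^p\le4r^p\cP_p .
\]
For such an arc, let $\mathcal T$ consist of the nodes with $x_k\le e^{-\Gamma}/16$. The two sums in Eq.~(\ref{eq:light}) are then at most $Cr^p\cP_p$ and $Cr^p\cP_p2^{-n}e^{-\Gamma n}$, respectively. Since $\ln(4/3)>1/4$, the arc is light when $n_1$ is large enough.

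\textit{Energy.} Put $u=\psi/\Omega_L$, and let $\vs^{\,j}$ be $\vs$ with spin $j$ reversed. The eigenvalue equation gives the usual ground-state representation
\begin{equation}\label{eq:dirichlet}
L\eE=\frac B2\sum_j\sum_{\vs}\Omega_L(\vs)\,\Omega_L(\vs^{\,j})\,|u(\vs)-u(\vs^{\,j})|^2 .
\end{equation}
Take a light arc $I$ and fix the spins outside it. By Eq.~(\ref{eq:local}), one flip changes $\ln\Omega_L$ by $\mathcal O(1)$. So $\Omega_L$ varies by a factor of at most $e^{Cn}$ over the $2^r$ remaining configurations.

Let $u_{\max}$ be the largest value of $|u|$ on these configurations. By Lemma~\ref{l:local}, $|u|$ falls by at least $e^{-\Gamma n}u_{\max}/2$ along some path of at most $r$ flips. One of these flips changes $u$ by at least $e^{-\Gamma n}u_{\max}/(2r)$. Its term in Eq.~(\ref{eq:dirichlet}) is at least $e^{-Cn}$ times the sum of $|\psi|^2$ over the $2^r$ configurations. Summing over the outside spins shows that
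\begin{equation}\label{eq:arc}
\text{the terms with $j\in I$ contribute at least $\eta=e^{-C_1n}$ to $L\eE$},
\end{equation}
where $C_1$ depends only on $B$. Thus $\eE\ge\eta/(4r)$, which proves Eq.~(\ref{eq:energy}).

\textit{Fidelity.} Repeat the choice of arcs with $p=2$ and with $\cM\ge\cP_2$ in place of $\cP_2$. Fix the spins outside a light arc, and normalize the restrictions of $|\psi|$ and $\Omega_L$. Every entry of the second vector is at least $e^{-Cn}$. By Lemma~\ref{l:local}, the two vectors are at distance at least $e^{-Cn}$. After enlarging $C_1$, their inner product is at most $1-\eta$.

To combine arcs we must bound their interactions. Let $\Delta_{ij}$ be the largest absolute mixed difference of $\ln|\psi|$ under flips of spins $i\ne j$, plus the same quantity for $\ln\Omega_L$. Node $k$ contributes at most $C|W_{i,k}W_{j,k}|/\delta_k^2$. If both weights are at most $\delta_k/8$ in modulus, this follows from $|(\ln\cosh)''|\le C/\delta_k^2$. Otherwise, apply the one-flip bound
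\[
|\cosh(\theta+v)/\cosh\theta|\le\cosh|v|+(C/\delta_k)\sinh|v|\le e^{C|v|/\delta_k}
\]
in both directions to the spin with the smaller weight. Together with Eq.~(\ref{eq:local}), this gives $\sum_{i\ne j}\Delta_{ij}\le CL(1+\cM)$.

Choose $M=\lceil x\rceil$ of the light arcs uniformly at random, where $0<x\le L/(4r)$. Let $\Delta$ be the sum of $\Delta_{ij}$ over pairs of sites in different chosen arcs. Its mean is at most $C_2r^2(1+\cM)Mx/L$, for a constant $C_2\ge1$. Take
\[
x=\frac{\eta L}{4C_2r^2(1+\cM)}
\]
and fix a choice of arcs with $\Delta\le\eta M/4$.

Now fix the spins outside the chosen arcs. Telescope from the configuration in which all chosen arcs are $+1$. This shows that $|\psi|$ and $\Omega_L$ are proportional to products of single-arc restrictions, up to factors $e^{\pm\Delta'}$ and $e^{\pm\Delta''}$ with $\Delta'+\Delta''\le\Delta$. Their normalized inner product is therefore at most
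\[
e^{2\Delta}(1-\eta)^M\le e^{-\eta x/2}.
\]
The Cauchy--Schwarz inequality over the outside spins gives the same bound for $|\langle\Omega_L|\psi\rangle|$. This proves Eq.~(\ref{eq:fid}).
\end{proof}

\section{Proof of the optimal level decay}\label{a:upper}

We first realize a single interaction $\sigma_V=\prod_{j\in V}\sigma_j$, where $|V|\ge2$ is even. Fix $w\ge0$ and a sign $\varsigma$. Take one unbiased node with weights $w\epsilon_j$ for each $\epsilon\in\{\pm1\}^V$ satisfying $\prod_j\epsilon_j=\varsigma$. We call these $2^{|V|-1}$ nodes a \textit{block}. Insert the identity
\[
\ln\cosh\theta=\int_0^\infty\frac{1-\cos x\theta}{x\sinh(\pi x/2)}\,dx\qquad(\theta\in\mathbb R)
\]
and sum over $\epsilon$. The block contributes exactly $\text{const}-\varsigma(-1)^{|V|/2}\,\Theta_V(w)\,\sigma_V$ to $\ln\psi$, where
\[
\Theta_V(w)=\int_0^\infty\frac{(2\sin wx)^{|V|}}{2x\sinh(\pi x/2)}\,dx .
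\]
This function is continuous and vanishes at $w=0$. Restricting the integral to $\pi/6\le wx\le\pi/2$, or to $1/2\le x\le1$, gives
\begin{equation}\label{eq:block}
\Theta_V(w)\ge e^{-\pi^2/(4w)},\qquad\Theta_V(w)\ge c_Vw^{|V|}\quad(w\le1),
\end{equation}
with $c_V>0$. The $L$ translates of a block fill $2^{|V|-1}$ levels, with each node centered at a site of its support.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Expand each function in Eq.~(\ref{eq:local}) as $h_r=\sum_VJ_{r,V}\sigma_V$. Only even subsets $V\subseteq\{1,\ldots,r\}$ occur, and $|J_{r,V}|\le C_3e^{-cr}$ for an integer $C_3$. By Eq.~(\ref{eq:block}) and continuity, each nonconstant term is realized exactly by $C_3$ blocks with $w\le\pi^2/(4cr)$.

Call the levels used for $h_r$ stage $r$. There are at most $C_33^r$ of them, and we pad with zero nodes to exactly that number. Order the stages by $r$. A level $\tk$ in stage $r$ then has $r\asymp\ln(\tk+1)$, which gives the bounds on ranges and weights. All the stages together reproduce $\Omega_L$.

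Given $m$, keep the complete stages $r\le R$ that fit into $m$ levels. Either all stages fit, or $R\ge\log_3m-C$. Then $\psi\propto\Omega_Le^{-T}$, where $T$ is the sum of the omitted terms. We have $|T|\le CLe^{-cR}$, and one flip changes $T$ by at most $Ce^{-cR}$. The first estimate bounds the distance. The second bounds the energy through Eq.~(\ref{eq:dirichlet}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
(a) If $\sum_{\tk}\lambda(\tk)^p<\infty$, then $\cP_p\le CL$ by Eq.~(\ref{eq:mass}). Theorem~\ref{t:main} gives $\eE>0$ for large $L$.

Conversely, assume Eq.~(\ref{eq:crit}). Treat the finitely many terms $J_{r,V}\sigma_V$ in turn, assigning consecutive unused levels to blocks. A block that ends at level $\tk$ may use any $w\le\min\{1,\lambda(\tk)\mu(r)\}$. By Eq.~(\ref{eq:block}), Eq.~(\ref{eq:crit}) with $p=|V|$, and the monotonicity of $\lambda$, the available couplings have infinite sum. Finitely many blocks therefore produce $J_{r,V}$ exactly, once the weight of the last one is adjusted. The resulting RBM is real and hence nonresonant.

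(b) Given a large level $\tk$, put $n=\lceil\ln\tk/\ln(5/4)\rceil$ and $L=Kn$, and let $I$ be the whole ring. Choose a constant $K'$ such that $m=\lceil e^{K'n}\rceil$ satisfies $C'm^{-\nu'}<e^{-C_1n}/L$. By Eq.~(\ref{eq:arc}), $I$ is not light for the assumed RBM with at most $m$ levels.

Let $\mathcal H$ consist of its first $\tk$ levels. The first sum in Eq.~(\ref{eq:light}) is at most $C\tk L^3\le(4/3)^n$ for large $\tk$. So the second inequality must fail, which implies
\[
mL\,\big[8L\lambda(\tk)\mu(0)/\delta\big]^n>e^{-\Gamma n}.
\]
Taking $n$th roots gives $\lambda(\tk)\ge c/n$, and $n=\mathcal O(\ln\tk)$. Small $\tk$ is covered by reducing $c$.
\end{proof}

\end{document}
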